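# Gap Functions and the Complexity of Set-Valued Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

We study set-valued variational inequality problems whose operator is strongly monotone and Lipschitz continuous in a relaxed sense: each value at one point has a partner at any other point for which both inequalities hold. For compact-valued operators with condition number $\kappa$, descent on a gap function converges at the rate $1-\kappa^{-2}$. We prove that polynomial dependence on $\kappa$ is unavoidable for nonconvex values, already in the plane and at a fixed accuracy. If the operator is the unordered set of the gradients of eight strongly convex functions, every randomized algorithm needs $\Omega(\kappa^{1/3})$ evaluations in the worst case. If the operator has at most eight values and is given by a circuit, with constants written in binary, the problem is PLS-complete. So is the approximate form of Nadler's fixed point problem for Euclidean contractions of a square with at most eight values. In contrast, unconstrained planar problems need only polylogarithmically many evaluations if the values are convex, or if they form multisets of fixed size whose partners can be matched one to one.

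## 1. Introduction

Equilibrium models in mechanics, economics, and transportation are commonly written as a variational inequality problem (VIP). Given a closed convex set $K\subset\mathbb R^n$ and a mapping $F$, one seeks $x\in K$ with

$$\langle F(x),y-x\rangle\ge 0,\quad\forall y\in K. \tag{1}$$

A gap function turns (1) into a minimization problem. When $F$ is strongly monotone with modulus $\beta$ and Lipschitz continuous with constant $L$, the regularized gap function and the D-gap function give global error bounds and convergent descent methods [1–3]. These methods slow down as the condition number $\kappa=L/\beta$ grows. The problem itself stays easy, because cutting plane methods depend on $\kappa$ only through its logarithm [4]. Such methods have recently been extended to problems satisfying Minty conditions [5, 6].

Zhang, Liu, and Wei [7] gave gap functions and error bounds for the set-valued mixed variational inequality problem (SMVIP) with a compact-valued, strongly monotone, Lipschitz continuous operator $T$. Taken literally, these hypotheses force $T$ to be single-valued (Lemma 1). The argument in [7], however, applies the two inequalities to just one selected pair of values. This suggests the following hypothesis.

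**(H)** For all $x,y$ and every $w\in T(x)$, there is $w'\in T(y)$ such that

$$\langle w'-w,y-x\rangle\ge\beta\|y-x\|^2,\qquad \|w'-w\|\le L\|y-x\|. \tag{2}$$

It holds, for example, if $T(x)=\{F_1(x),\dots,F_m(x)\}$ and each $F_i$ has constants $\beta$ and $L$. The first inequality alone is the relaxed one-sided Lipschitz condition for $-T$ [8]. Beyn and Rieger [9] and Rieger and Weth [10] gave iterative methods for convex-valued inclusions of this type with $L<2\beta$.

Under (H), error bounds and descent work as they do for (1). We verify this in Section 3 by combining the ideas of Fukushima [1] and Nadler [11]. The main question is whether descent can again be replaced by something much faster. We show that it cannot: every local search problem can be encoded as a planar VIP that satisfies (H) and has at most eight values at each point (Theorem 12). We also prove an unconditional lower bound (Theorem 11) and identify two planar cases in which the difficulty disappears (Theorem 13).

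The closest earlier results concern other fixed point and stationarity problems. Banach's theorem is CLS-complete when the metric is part of the input [12], and Caristi's theorem is PLS-complete [13]. Single-valued Euclidean contractions can be solved in polynomial time [14], and contractions in the maximum norm with polynomially many queries [15]. Hidden paths and planar encodings of local search are known for Brouwer maps and nonconvex functions [16–19], and we borrow these two ideas. Here the metric is Euclidean and every branch of $T$ is the gradient of a strongly convex function, so each branch alone is easy. The new ingredient is a finite arrangement in which the zero of every branch is concealed by two other branches.

## 2. Preliminaries

Let $H$ be a real Hilbert space, $K\subset H$ a closed convex set, and $P_K$ the projection onto $K$. Let $f:H\to\mathbb R\cup\{+\infty\}$ be convex and lower semicontinuous, with $K\cap\operatorname{dom}f\neq\emptyset$. Let $T$ assign a nonempty compact set to each point of $H$. The SMVIP asks for $x\in K\cap\operatorname{dom}f$ and $w\in T(x)$ with

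$$\langle w,y-x\rangle+f(y)-f(x)\ge0,\quad\forall y\in K. \tag{3}$$

We call $w'$ in (2) a *partner* of $w$; this relation is symmetric. Hypothesis (H) implies that $T$ is $L$-Lipschitz in the Hausdorff metric. We write

$$\kappa=L/\beta,\qquad \alpha=L^2/\beta,\qquad\theta=\sqrt{1-\kappa^{-2}}\le1-\frac1{2\kappa^2}.$$

Expanding the square shows that partners satisfy

$$\|(y-w'/\alpha)-(x-w/\alpha)\|\le\theta\|y-x\|. \tag{4}$$

When $f=0$, a point $x\in K$ is an *$\varepsilon$-solution* if $\|x-P_K(x-w)\|\le\varepsilon$ for some $w\in T(x)$. For $K=H$ this means $\|w\|\le\varepsilon$. One *evaluation* of $T$ returns the whole set $T(x)$.

The class PLS [20] consists of the search problems that reduce in polynomial time to the following one: given circuits for a neighbor map and a potential on bit strings, find a string whose neighbor does not have smaller potential.

We use three search problems. In the first two, $K\subset\mathbb R^n$ is a box with integer corners, $K_h=K\cap h\mathbb Z^n$, and $1/h$ is a power of two. All numbers are rational and written in binary.

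**SET-VIP.** The input consists of $0<\beta\le L$, $\varepsilon>0$, a grid with $h\le\varepsilon/(4n\kappa^2\max\{1,\alpha\})$, and a Boolean circuit listing a nonempty set $T(x)$ for each $x\in K_h$. Find an $\varepsilon$-solution in $K_h$, or $x,y\in K_h$ and $w\in T(x)$ with no partner in $T(y)$.

**NADLER.** The input consists of $\vartheta\in(0,1)$, $\varepsilon>0$, a grid with $h\le(1-\vartheta)\varepsilon/(2n)$, and a circuit listing a nonempty set $\Phi(x)\subset K$ for each $x\in K_h$. Find $x\in K_h$ with $\operatorname{dist}(x,\Phi(x))\le\varepsilon$, or $x,y\in K_h$ and $u\in\Phi(x)$ with $\operatorname{dist}(u,\Phi(y))>\vartheta\|x-y\|$. Distances are Euclidean.

**ITER.** The input is a circuit for a map $S$ of $\{0,\dots,N-1\}$ into itself, where $N$ is a power of two, $S(0)>0$, and $S(v)\ge v$. The last condition is enforced by replacing $S(v)$ with $\max\{S(v),v\}$. Call $v$ *active* if $S(v)>v$. Find an active $v$ such that $S(v)$ is not active.

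Three known facts will be used.

**Lemma 1** (cf. [21]). *If $T$ is Hausdorff–Lipschitz on $H$ and $\langle w'-w,y-x\rangle\ge0$ for all $x,y$ and all $w\in T(x)$, $w'\in T(y)$, then $T$ is single-valued.*

Indeed, let $v,w\in T(x)$. Choose $w_t\in T(x+t(v-w))$ with $w_t\to w$ as $t\downarrow0$. Then $\langle w_t-v,v-w\rangle\ge0$, and the limit gives $v=w$.

**Lemma 2** (see [22]). *For $x\in K$, $w\in H$, and $\alpha>0$,*

$$\|x-P_K(x-w)\|\le\max\{1,\alpha\}\,\|x-P_K(x-w/\alpha)\|.$$

**Lemma 3** (see [18, 23]). *ITER is PLS-complete.*

## 3. Gap Function, Error Bound, and Descent Method for SMVIP

This section gives the upper bounds. We add the indicator function of $K$ to $f$. For $x\in\operatorname{dom}f$, define

$$G(x,w)=\max_{y\in H}\Big\{\langle w,x-y\rangle+f(x)-f(y)-\frac\alpha2\|x-y\|^2\Big\},\qquad G(x)=\min_{w\in T(x)}G(x,w).$$

Denote the unique maximizer by $\pi(x,w)$. It is the proximal point of $f/\alpha$ at $x-w/\alpha$, so it is continuous in $(x,w)$. The minimum over $w$ is attained because $G(x,\cdot)$ is continuous.

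**Proposition 4.** *Assume (H). For $x\in\operatorname{dom}f$, $w\in T(x)$, and $d=\pi(x,w)-x$,*

$$G(x,w)\ge\frac\alpha2\|d\|^2,\qquad G(x+d)\le\theta^2\frac\alpha2\|d\|^2. \tag{5}$$

*In particular, $G\ge0$, and $G(x)=0$ exactly when $x$ solves (3).*

*Proof.* Optimality of $\pi=\pi(x,w)$ gives $u=-w-\alpha d\in\partial f(\pi)$. Hence $f(x)-f(\pi)\ge-\langle u,d\rangle$, which yields the first inequality. Let $w'\in T(\pi)$ be a partner of $w$. By the subgradient inequality and (4),

$$G(\pi,w')\le\max_y\Big\{\langle w'+u,\pi-y\rangle-\frac\alpha2\|\pi-y\|^2\Big\}=\frac{\|w'-w-\alpha d\|^2}{2\alpha}\le\theta^2\frac\alpha2\|d\|^2.$$

If $G(x,w)=0$, then $d=0$ and $-w\in\partial f(x)$, which is (3). Conversely, (3) gives $G(x,w)\le0$. □

*Algorithm 5.*

*Step 0.* Take $x^0\in\operatorname{dom}f$ and $k=0$.

*Step 1.* Find $w^k\in T(x^k)$ with $G(x^k,w^k)=G(x^k)$.

*Step 2.* Set $x^{k+1}=\pi(x^k,w^k)$, increase $k$ by one, and return to Step 1.

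**Theorem 6.** *Under (H), the iterates satisfy $G(x^k)\le(1-\kappa^{-2})^kG(x^0)$. They converge to a solution $\bar x$ of (3), and*

$$\|x^0-\bar x\|\le\kappa\sqrt{8G(x^0)/\beta}. \tag{6}$$

*Proof.* The rate follows from (5), which also gives $\|x^{k+1}-x^k\|\le\theta^k\sqrt{2G(x^0)/\alpha}$. Since $1/(1-\theta)\le2\kappa^2$ and $\alpha=\kappa^2\beta$, summation gives convergence and (6). The distance from $w^k$ to the compact set $T(\bar x)$ tends to zero, so a subsequence converges to some $\bar w\in T(\bar x)$. Then $\bar x$ is the proximal point at $\bar x-\bar w/\alpha$, which is (3). □

**Proposition 7.** *SET-VIP reduces to NADLER on the same box, with no increase in the number of values. Both problems belong to PLS.*

*Proof.* Put $\Phi(x)=\{P_K(x-w/\alpha):w\in T(x)\}$ and $\vartheta=1-1/(2\kappa^2)$, and use the accuracy $\varepsilon/\max\{1,\alpha\}$. By Lemma 2, an approximate fixed point is an $\varepsilon$-solution. By (4), a violation of the contraction property yields a value with no partner.

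For NADLER, let $\rho(x)=\operatorname{dist}(x,\Phi(x))$ and take $\rho^2$ as the potential. Let $u\in\Phi(x)$ be nearest to $x$, and let the neighbor $y$ of $x$ be a grid point nearest to $u$. Unless $(x,y,u)$ is a violation,

$$\rho(y)\le\|y-u\|+\vartheta\|y-x\|\le\vartheta\rho(x)+2nh.$$

Thus $\rho(y)\ge\rho(x)$ implies $\rho(x)\le2nh/(1-\vartheta)\le\varepsilon$. □

## 4. Eight Convex Functions in the Plane

We build functions whose minimizers lie near four sites. Near its minimizer, the gradient of each function changes rapidly across a thin strip. On each side of the strip it can be made to agree with the gradient of another function. The set of gradients then does not tell on which side a point lies. The two other functions have minimizers of their own, which must be concealed in turn. The data below make this arrangement close up.

Fix an integer $N\ge1$ and put

$$\mu=2^{-9},\quad r=2^{-6},\quad\delta=2^{-34}N^{-3},\quad\beta=2^{-10},\quad L=8/\delta,\quad\varepsilon=2^{-32}. \tag{7}$$

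Thus $\kappa=2^{47}N^3$. The sites $z_j$, unit vectors $n_j$, and numbers $a_j^\pm$ are as follows.

| $j$ | $z_j$ | $n_j$ | $a_j^-$ | $a_j^+$ |
|---|---|---|---|---|
| 1 | $(0,1)$ | $(0,1)$ | $-1$ | $2$ |
| 2 | $(1,0)$ | $(1,0)$ | $-1$ | $2$ |
| 3 | $(10,2)$ | $(0,1)$ | $-4$ | $3$ |
| 4 | $(2,10)$ | $(1,0)$ | $-4$ | $3$ |

Let $b_j=a_j^+-a_j^-\le7$ and $\eta_j(x)=\langle n_j,x-z_j\rangle$. Let $Q_j$ be the open disc of radius $r$ about $z_j$. These discs are disjoint, and $|\eta_j(z_i)|\ge1$ for $i\ne j$.

The functions are indexed by the eight pairs $e=(i,\sigma)$ with $\sigma\in\{+,-\}$. We call $i$ the *source* of $e$. The next table assigns to $e$ a *target* $j\ne i$. In it, $\sigma'$ is the sign of $\eta_j(z_i)$ and $u_e=a_i^\sigma n_i-a_j^{\sigma'}n_j$.

| $e$ | $j$ | $\sigma'$ | $u_e$ | $z_i-z_j$ | $\langle u_e,z_i-z_j\rangle$ |
|---|---|---|---|---|---|
| $(2,+)$ | 1 | $-$ | $(2,1)$ | $(1,-1)$ | 1 |
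| $(3,+)$ | 1 | $+$ | $(0,1)$ | $(10,1)$ | 1 |
| $(1,+)$ | 2 | $-$ | $(1,2)$ | $(-1,1)$ | 1 |
| $(4,+)$ | 2 | $+$ | $(1,0)$ | $(1,10)$ | 1 |
| $(2,-)$ | 3 | $-$ | $(-1,4)$ | $(-9,-2)$ | 1 |
| $(4,-)$ | 3 | $+$ | $(-4,-3)$ | $(-8,8)$ | 8 |
| $(1,-)$ | 4 | $-$ | $(4,-1)$ | $(-2,-9)$ | 1 |
| $(3,-)$ | 4 | $+$ | $(-3,-4)$ | $(8,-8)$ | 8 |

Each site is the source of two indices and the target of two others. Positivity of the last column is what permits convexity. Put $v_e=u_e-\mu(z_i-z_j)$. Since $\|z_i-z_j\|^2\le128$,

$$\langle v_e,z_i-z_j\rangle\ge\tfrac34,\qquad\|v_e\|\le5.1. \tag{8}$$

We use the scalar functions

$$\chi(t)=\min\{1,\max\{0,t\}\},\qquad\psi(t)=\int_0^t\chi(s)\,ds,\qquad\omega(t)=3\chi(t)^2-2\chi(t)^3.$$

The function $\omega$ has a Lipschitz derivative, with $|\omega'|\le3/2$ and $|\omega''|\le6$ almost everywhere.

A *profile* is a sequence $p=(p_0,\dots,p_{2N})$ of nonnegative integers with $p_0=0$ and $|p_l-p_{l-1}|\le N$. We set $p_{2N+1}=p_{2N}$ and define

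$$\tau_j(x)=4N\Big(1-\frac{\|x-z_j\|^2}{r^2}\Big),\qquad\Gamma_j^p(x)=\delta\sum_{l=1}^{2N}(p_l-p_{l-1})\,\omega\big(\tau_j(x)-l+1\big).$$

The function $\Gamma_j^p$ and its gradient vanish outside $Q_j$. The *layer* of $x\in Q_j$ is $l=\min\{\lceil\tau_j(x)\rceil,2N+1\}$. On layer $l$,

$$\Gamma_j^p(x)=\delta\big[p_{l-1}+(p_l-p_{l-1})\,\omega(\tau_j(x)-l+1)\big]. \tag{9}$$

So $\nabla\Gamma_j^p(x)$ depends on $p$ only through the increment $p_l-p_{l-1}$.

For profiles $p,q$ and an index $e=(i,\sigma)$ with target $j$, define

$$\begin{aligned}\varphi_e^{p,q}(x)={}&\frac\mu2\|x-z_j\|^2+a_j^-\eta_j(x)+b_j\delta\,\psi\Big(\frac{\eta_j(x)-\Gamma_j^p(x)}\delta\Big)\\&+\frac14\psi\big(4\langle v_e,x-z_j\rangle-1\big)-\mathbf 1_{\{\sigma=+\}}\,b_i\Gamma_i^q(x).\end{aligned} \tag{10}$$

**Proposition 8.** *Every $\varphi_e^{p,q}$ is $\beta$-strongly convex on $\mathbb R^2$ and has an $L$-Lipschitz gradient. On $[-1,11]^2$ its gradient has norm less than $17$.*

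*Proof.* On $Q_j$ we have $\|\nabla\tau_j\|\le2^9N$ and $\|\nabla^2\tau_j\|=2^{15}N$. By (9), $\|\nabla\Gamma_j^p\|\le2^{-24}$, and almost everywhere

$$\|\nabla^2\Gamma_j^p\|\le\delta N\big(6\cdot2^{18}N^2+\tfrac32\cdot2^{15}N\big)\le2^{21}\delta N^3=2^{-13}.$$

The gradient of (10) is Lipschitz. With $g=n_j-\nabla\Gamma_j^p$, its derivative almost everywhere is

$$\mu I+c_1\frac{b_j}\delta gg^{\mathsf T}+4c_2v_ev_e^{\mathsf T}-c_3b_j\nabla^2\Gamma_j^p-\mathbf 1_{\{\sigma=+\}}b_i\nabla^2\Gamma_i^q,$$

where $c_1,c_2,c_3\in[0,1]$ depend on $x$. The second and third terms are positive semidefinite. The last two have disjoint supports, and each has norm at most $7\cdot2^{-13}<2^{-10}$. Hence every eigenvalue is at least $\mu-2^{-10}=\beta$ and at most $7(1+2^{-24})^2/\delta+106\le L$.

The square has diameter less than $17$. On it, the gradients of the five terms in (10) have norms at most $17\mu$, $4$, $7.01$, $5.1$, and $0.01$. Their sum is less than $17$. □

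For $x\in Q_j$ and $s\in[0,1]$, put

$$W_j^p(x,s)=\mu(x-z_j)+a_j^-n_j+s\,b_j\big(n_j-\nabla\Gamma_j^p(x)\big),\qquad s_j^p(x)=\chi\Big(\frac{\eta_j(x)-\Gamma_j^p(x)}\delta\Big).$$

**Proposition 9.** *Let $e=(i,\sigma)$ have target $j$.*

*(a) On $Q_j$, $\nabla\varphi_e^{p,q}(x)=W_j^p(x,s_j^p(x))$.*

*(b) On $Q_i$, $\nabla\varphi_e^{p,q}(x)$ equals $W_i^q(x,0)$ if $\sigma=-$, and $W_i^q(x,1)$ if $\sigma=+$.*

*(c) Outside $Q_i\cup Q_j$, $\nabla\varphi_e^{p,q}(x)$ does not depend on $p$ or $q$.*

*Proof.* By (8), $\langle v_e,x-z_j\rangle<1/4$ on $Q_j$. So the last two terms of (10) vanish there, which gives (a).

On $Q_i$, (8) gives $\langle v_e,x-z_j\rangle>1/2$. Moreover, $\Gamma_j^p=0$, and $\eta_j$ has sign $\sigma'$ and absolute value greater than $\delta$. The first four terms of (10) therefore have gradient

$$\mu(x-z_j)+a_j^{\sigma'}n_j+v_e=\mu(x-z_i)+a_i^\sigma n_i.$$

Adding the last term gives (b). Part (c) holds because $\Gamma_j^p$, $\Gamma_i^q$, and their gradients vanish outside the two discs. □

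**Proposition 10.** *Let $K=\mathbb R^2$ or $K=[-1,11]^2$, and let $e$ have target $j$. Suppose that $x\in K$ and $w=\nabla\varphi_e^{p,q}(x)$ satisfy $\|x-P_K(x-w)\|\le\varepsilon$. Then $x$ lies in layer $2N+1$ of $Q_j$, and*

$$p_{2N}<\eta_j(x)/\delta<p_{2N}+1. \tag{11}$$

*Proof.* The disc $D=\{y:\|y-z_j\|\le r/2\}$ lies in layer $2N+1$. On $D$, Proposition 9(a) gives

$$\nabla\varphi_e^{p,q}(y)=\mu(y-z_j)+\big[a_j^-+b_j\chi(\eta_j(y)/\delta-p_{2N})\big]n_j. \tag{12}$$

Consider the segment $z_j+tn_j$ with $\delta p_{2N}\le t\le\delta(p_{2N}+1)$. Since $p_{2N}\le2N^2$, it lies within $r/4$ of $z_j$. Along it, (12) is a multiple of $n_j$ that changes sign. So it contains the minimizer $x^*$.

We claim that $\|x-x^*\|\le r/4$ and $\|w\|\le\varepsilon$. For $K=\mathbb R^2$, this follows from $\beta\|x-x^*\|\le\|w\|\le\varepsilon$. For the square, let $y=P_K(x-w)$. The projection inequality gives $\langle w,y-x^*\rangle\le\langle x-y,y-x^*\rangle$. Hence, by Proposition 8,

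$$\beta\|x-x^*\|^2\le\langle w,x-y\rangle+\langle w,y-x^*\rangle\le34\varepsilon.$$

Thus $\|x-x^*\|\le2^{-8}=r/4$. Then $y$ is an interior point of $K$, so $w=x-y$. This proves the claim.

It follows that $x\in D$. If (11) failed, the bracket in (12) would equal $a_j^-$ or $a_j^+$. This would give $\|w\|\ge1-\mu r>\varepsilon$. □

## 5. Complexity of Set-Valued VIP

We begin with a lower bound that needs no complexity assumption.

**Theorem 11.** *Let $f=0$, and let $K=\mathbb R^2$ or $K=[-1,11]^2$. Take the constants (7), so that $\kappa=2^{47}N^3$ and $\varepsilon=2^{-32}$. For every randomized algorithm making at most $k$ evaluations, there are $\beta$-strongly convex functions $\varphi_1,\dots,\varphi_8$ with $L$-Lipschitz gradients such that, for*

$$T(x)=\{\nabla\varphi_1(x),\dots,\nabla\varphi_8(x)\},$$

*the algorithm outputs an $\varepsilon$-solution with probability at most $(k+1)/N$. Here $T(x)$ is returned as a set, without labels or multiplicities. Success probability $1/2$ therefore requires $k\ge2^{-17}\kappa^{1/3}-1$.*

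*Proof.* We may assume $k<N$. Choose the increments $\Delta_l=p_l-p_{l-1}$, $1\le l\le2N$, independently and uniformly from $\{0,\dots,N-1\}$. Take the eight functions $\varphi_e^{p,p}$. It suffices to bound the success probability of a deterministic algorithm on this random instance.

Outside the four discs, $T(x)$ does not depend on $p$. For $x\in Q_j$, Proposition 9 shows that $T(x)$ consists of four vectors independent of $p$, together with

$$W_j^p(x,0),\qquad W_j^p(x,1),\qquad W_j^p(x,s_j^p(x)).$$

Call $x$ a *hit* if $0<s_j^p(x)<1$. If $x$ is not a hit, the third vector repeats one of the first two. In that case the set $T(x)$ is determined by $x$ and $\Delta_l$, where $l$ is the layer of $x$ and $\Delta_{2N+1}=0$.

Treat the output as query number $k+1$. Run the algorithm against a simulator that answers correctly outside the discs. At a query in layer $l$ of a disc, the simulator reads $\Delta_l$. If it has already read all of $\Delta_1,\dots,\Delta_{l-1}$, it answers correctly, using (9). Otherwise it answers as though the query were not a hit.

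The simulated run depends only on the increments that have been read. Conditionally on its history, the unread increments are therefore independent and uniform. Suppose a query $x$ has layer $l$ and some $\Delta_m$ with $m<l$ is unread. Fix all the other increments. By (9), $x$ is a hit only if $\Delta_m$ lies in a given open interval of length one. This has probability at most $1/N$.

Hence, with probability at least $1-(k+1)/N$, no such query is a hit, and the simulated and true runs coincide. On this event the algorithm fails. Indeed, by Proposition 10 a successful output is a hit in layer $2N+1$, whereas at most $k<2N$ increments have been read before the output. □

For these instances, Algorithm 5 started in $[-1,11]^2$ has $G(x^0)\le17^2/(2\alpha)$. By (5) and Lemma 2, its $k$th iterate is a $17\theta^k$-solution, so $O(\kappa^2)$ evaluations suffice. Any one branch, if it could be evaluated separately, could be solved with $O(\log\kappa)$ evaluations by cutting planes.

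For the main theorem we use exponentially many profiles at once. They are arranged so that almost all of the gradients coincide at each point.

**Theorem 12.** *SET-VIP and NADLER are PLS-complete. Both remain so on the square $[-1,11]^2$, with at most eight values at each point, on instances that have no violations. For SET-VIP one may further require that $\varepsilon=2^{-32}$ and that $T$ be the set of gradients of a finite family of $\beta$-strongly convex functions with $L$-Lipschitz gradients.*

*Proof.* By Proposition 7 and Lemma 3, it suffices to reduce ITER to the stated instances of SET-VIP. Let $S$ be an instance on $\{0,\dots,N-1\}$, and call its solutions *final*. Take the constants (7).

*The profiles.* For each active $v$, define $p^v$ as follows. For $0\le l\le N$, let $p^v_l=v$ if $v<l$, and $p_l^v=0$ otherwise. For $N<l\le2N$, put $u=l-N-1$ and

$$p^v_l=\begin{cases}S(u),&\text{if }p^v_{l-1}=u\text{ and }u\text{ is not final},\\ p^v_{l-1},&\text{otherwise.}\end{cases}$$

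Let $A_l=\{p_l^v:v\text{ active}\}$. We claim that

$$A_l=\begin{cases}\{0\}\cup\{v\text{ active}:v<l\},&0\le l\le N,\\ \{v\text{ active}:v\ge l-N\text{ or }v\text{ is final}\},&N\le l\le2N.\end{cases} \tag{13}$$

The first line holds because $0$ is active. The second follows by induction on $l$. If $u=l-N-1$ is inactive or final, no profile changes at step $l$. Otherwise $u$ is vacated, and its profiles move to $S(u)$. This vertex is active and larger than $u$, so it is already occupied.

In particular, $A_{2N}$ is the set of final vertices. The definition also shows that at each step $l\le2N+1$:

- The profiles that stay constant occupy exactly the positions in $A_{l-1}\cap A_l$.
- All profiles that change have the same pair $(p_{l-1},p_l)$. For $l\le N$ this pair is $(0,l-1)$, and it occurs exactly when $l-1$ is active and nonzero. For $N<l\le2N$ it is $(u,S(u))$, and it occurs exactly when $u$ is active and not final. At step $2N+1$ nothing changes.

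*The operator.* Let $\mathbf 0$ be the zero profile, and define

$$T(x)=\big\{\nabla\varphi_e^{p^v,\mathbf 0}(x):\ v\text{ active},\ e\text{ any of the eight indices}\big\}.$$

By Proposition 8, $T$ satisfies (H) on all of $\mathbb R^2$.

*Evaluation of $T$.* Outside the discs, the gradients do not depend on $v$. So $T(x)$ consists of at most eight explicit vectors. Now let $x$ lie in layer $l$ of $Q_j$. By Proposition 9, the six indices whose target is not $j$ give at most six vectors, independent of $v$. These include $W_j^{\mathbf 0}(x,0)$ and $W_j^{\mathbf 0}(x,1)$. The other two indices give the vectors $W_j^p(x,s_j^p(x))$ with $p=p^v$.

By (9), the profiles that change at step $l$ all give the same vector. A profile that stays at position $m$ has $\nabla\Gamma_j^p(x)=0$ and gives

$$W_j^{\mathbf 0}\big(x,\chi(\eta_j(x)/\delta-m)\big).$$

Unless $m=\lfloor\eta_j(x)/\delta\rfloor$, the value of $\chi$ is $0$ or $1$, and this vector is already listed. It remains only to test whether this one integer belongs to $A_{l-1}\cap A_l$, which (13) allows us to do.

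Hence $T(x)$ has at most eight elements. At a rational point it can be computed exactly, with a bounded number of evaluations of $S$ and of arithmetic and rounding operations. The grid required in SET-VIP can be chosen with $\log(1/h)=O(\log 2N)$. A circuit for $T$ on this grid can therefore be built in polynomial time.

*Decoding.* There are no violations, so any answer is an $\varepsilon$-solution $x$. By Proposition 10, $x$ lies in some $Q_j$, and $\lfloor\eta_j(x)/\delta\rfloor=p^v_{2N}$ for some active $v$. By (13), this integer solves the ITER instance. □

Consequently, unless every problem in PLS can be solved in polynomial time, no gap function or other reformulation can lead to a polynomial-time method for all problems satisfying (H).

Our last result shows that the planar lower bound needs both features of the construction: the values are not convex, and repeated values are not counted.

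**Theorem 13.** *Let $K=\mathbb R^2$ and $f=0$. Let $T$ satisfy (H), and let $0<\varepsilon\le M=\max_{w\in T(0)}\|w\|$.*

*(a) Suppose each $T(x)$ is returned as a multiset of $m$ vectors, and partners can always be chosen by a bijection between the multisets. Then $O(m\log^2(2\kappa M/\varepsilon))$ evaluations suffice to find an $\varepsilon$-solution. This applies with $m=2$ whenever $T$ has at most two values at each point.*

*(b) If the values of $T$ are convex, then $O(\log^2(2\kappa M/\varepsilon))$ evaluations suffice.*

*Proof.* Write $x=(s,t)$ and $w=(w_1,w_2)$. Put $R=2M/\beta$ and $h=\varepsilon/(5\kappa L)$. Taking a partner in $T(0)$ gives $\langle w,x\rangle\ge\beta\|x\|^2-M\|x\|$ for $w\in T(x)$. Hence

$$tw_2>0\quad\text{whenever }w\in T(s,t),\ |t|=R,\ |w_1|<M. \tag{14}$$

(a) Let $g_k(s,t)$ be the $k$th smallest first coordinate in $T(s,t)$. By the bijections, $g_k$ increases in $s$ with difference quotients in $[\beta,L]$. It has a unique zero $s_k(t)$, and $|s_k(t)|\le(M+L|t|)/\beta$. So the set

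$$Z(t)=\{w_2:\ w\in T(s,t)\text{ for some }s,\ w_1=0\}$$

is finite and nonempty. We claim that

$$\operatorname{dist}(w_2,Z(t))\le\kappa|w_1|\quad\text{for }w\in T(s,t). \tag{15}$$

Indeed, a partner $w'$ at $(s-w_1/L,t)$ satisfies $|w_1'|\le(1-1/\kappa)|w_1|$ and $\|w'-w\|\le|w_1|$. Repeating this step and passing to the limit gives (15). By (2) and (15), the function $\zeta(t)=\max Z(t)$ is $2\kappa L$-Lipschitz. By (14), $\zeta(-R)<0<\zeta(R)$.

For $|t|\le R$, locate every $s_k(t)$ within $h$ by bisection. Among the values at these $m$ points with $|w_1|\le Lh$, take one with the largest second coordinate, and call that coordinate $\hat\zeta(t)$. By (2) and (15),

$$|\hat\zeta(t)-\zeta(t)|\le\kappa Lh=\varepsilon/5.$$

If $|\hat\zeta(t)|\le\varepsilon/2$, we have found an $\varepsilon$-solution. Otherwise we know the sign of $\zeta(t)$ and can bisect in $t$. Once the bracketing interval has length at most $h$, its midpoint has $|\zeta|\le\varepsilon/5$, and the search stops. Each bisection takes $O(\log(2\kappa M/\varepsilon))$ steps.

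If $T$ has at most two values, count a single value twice. The partner relation is then a bipartite graph with two vertices on each side and no isolated vertex. Such a graph has a perfect matching.

(b) Let $g(s,t)$ be the largest first coordinate in $T(s,t)$. It is $L$-Lipschitz and increases in $s$ at rate at least $\beta$. Its zero $s(t)$ is therefore $\kappa$-Lipschitz and obeys the same bound as $s_k(t)$. For each $t$, locate $s(t)$ within $h$ and take a value $w$ attaining $g$ there. Then $|w_1|\le Lh$.

Starting from (14), bisect in $t$ on the sign of $w_2$ until the interval has length at most $h$. We obtain $w\in T(x)$ and $w'\in T(x')$ with $w_2\le0\le w_2'$ and $\|x-x'\|\le(\kappa+3)h$. The segment $[w,w']$ contains a vector of norm at most $Lh$, and $w'$ is within $4\kappa Lh$ of $T(x)$. By convexity, $T(x)$ contains a vector of norm at most $5\kappa Lh=\varepsilon$. □

Part (a) applies to the operators of Theorem 11 as soon as multiplicities are reported. For those operators, counting repeated gradients lowers the number of evaluations from $\Omega(\kappa^{1/3})$ to $O(\log^2\kappa)$.

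We do not claim that the exponent $1/3$ or the number eight is optimal. Our results do not decide the planar case with three to seven values, or the dependence on $\kappa$ for convex values in fixed dimension greater than two.
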